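\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp bounds on the failure of comparison for mean-field backward stochastic differential equations, and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
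\maketitle

\begin{abstract}
We consider scalar mean-field backward stochastic differential equations (bsde's)
\[
dY(t)=-f(t,Y(t),Z(t),K(t,\cdot),\EE[\varphi(t,Y(t),Z(t),K(t,\cdot))])dt+Z(t)dB(t)+\textstyle\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),
\]
where $f$ and $\varphi$ are Lipschitz and possibly random, and $f$ satisfies the usual one-sided condition in $K$. When $\varphi$ depends on $(Z,K)$, the comparison theorem and the maximum principle can fail. We ask by how much. We find the best constant, over all drivers with given Lipschitz bounds, in the sup-norm estimate of $Y(t)$ by the terminal value. This is done for every time and horizon in two cases: the L\'evy measure is zero, or it is infinite and has no atoms. For other L\'evy measures the constant lies between these two answers. The exponential growth rates of both constants are explicit. For drivers that depend on $Y$ only through a constant discount term, we obtain a comparison theorem with an error term, which is optimal in the two cases. In the same two cases we determine the critical discount rate for mean-field recursive utility on an infinite horizon, both for bounded and for $L^2$-bounded solutions.
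\end{abstract}

\section{Introduction}

A recursive utility in the sense of Duffie and Epstein \cite{DE} is the first component of the solution of a bsde. Agram, Hu and \O ksendal \cite{AHO} let the driver depend on finitely many statistics of the solution. Writing $U=(Z,K)$, their equation is
\begin{equation}\label{bsde}
\begin{cases}
dY(t)=-f(t,Y(t),U(t),\EE[\varphi(t,Y(t),U(t))])dt+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),\\
Y(T)=\xi,
\end{cases}
\end{equation}
where $B$ is a Brownian motion and $\tilde N$ is a compensated Poisson random measure with L\'evy measure $\nu$.

Suppose that $f+\rho y$ is nonincreasing in $y$, so that $\rho$ is a discount rate. If there is no mean-field term, the comparison theorem (\cite{EPQ}; with jumps \cite{R06,QS}) shows that two solutions satisfy
\begin{equation}\label{maxp}
\|Y(t)-Y'(t)\|_\infty\le C\,e^{-\rho(T-t)}\|\xi-\xi'\|_\infty
\end{equation}
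with $C=1$. For maps that commute with the addition of constants, being nonexpansive in the sup norm is equivalent to preserving order, by Crandall and Tartar \cite{CT}. The excess of $C$ over $1$ is therefore a natural measure of the failure of comparison. The value $C=1$ is also the reason why, in the Brownian case, every $\rho>0$ gives a unique bounded solution on an infinite horizon (Briand and Hu \cite{BH}, Royer \cite{R04}).

For mean-field equations, Buckdahn, Li and Peng \cite[Example 3.1]{BLP} showed that comparison already fails for the driver $-\EE[Z(t)]$. The comparison theorems in \cite{BLP,AHO} accordingly exclude the law of $Z$. So do those of Hao, Hu, Tang and Wen \cite{HHTW} and of Jiang, Li and Shen \cite{JLS}, although these two papers construct bounded solutions for drivers that depend on this law. Infinite horizon mean-field bsde's with jumps have been solved in weighted $L^2$ spaces by Agram and R\o se \cite{AR} and by Wei, Xu and Yu \cite{WXY}. The latter treat linear equations with deterministic coefficients, and the coefficients of $\EE[Z]$ and $\EE[K]$ do not enter their dissipativity condition. We know of no earlier work on the size of the failure of comparison, or on the least discount rate that compensates for it.

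We work under Assumption \ref{ass}. It involves the Lipschitz constant $b$ of $f$ in $U$, and the Lipschitz constants $a$ and $c>0$ of the mean-field term in $Y$ and in $U$. The contributions of the paper are the following.

\begin{itemize}
\item[(1)] For every $\nu$, \eqref{maxp} holds at $t=0$ with $C=e^{\kappa_JT}$, where
\begin{equation}\label{kJ}
\kappa_J=\begin{cases}a+\frac12(b+c)^2&\text{if } b\le c,\\ a+2bc&\text{if } b\ge c.\end{cases}
\end{equation}
At $t>0$ it holds with a constant given by a quadrature. Both constants are best possible if $\nu$ is infinite and has no atoms (Theorem \ref{thmJ}).

\item[(2)] If $\nu=0$, the best constants are given by a reflected McKean--Vlasov equation. They grow at the rate $\kappa_B$ determined by the explicit equation \eqref{kB} (Theorem \ref{thmB}).

\item[(3)] If the driver depends on $Y$ only through the term $-\rho y$, then $\xi\ge\xi'$ implies
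\[
Y(t)-Y'(t)\ge-\tfrac12(C-1)e^{-\rho(T-t)}\|\xi-\xi'\|_\infty .
\]
This is optimal in the two cases above (Theorem \ref{thmC}).

\item[(4)] In these two cases, let $\kappa$ be $\kappa_J$ or $\kappa_B$ respectively. Every driver of the class with bounded data defines a unique bounded infinite horizon utility if and only if $\rho>\kappa$. For data and solutions bounded in $L^2$, the condition is $\rho>\max\{\kappa,b^2/2\}$ (Theorem \ref{thmI}).
\end{itemize}

The usual energy estimate for $|Y|^2$, as in \cite{DP}, gives the sufficient condition $\rho>a+\frac12(b+c)^2$. For $a=0$ the three rates compare as follows.
\[
\begin{array}{c|ccc}
&\kappa_B&\kappa_J&\text{energy estimate}\\ \hline
b=0&c^2/\pi&c^2/2&c^2/2\\
b=c&\approx0.78\,b^2&2b^2&2b^2\\
c/b\to0&\sim bc/2&2bc&\sim b^2/2
\end{array}
\]
For $a=0$ the new rates vanish with $c$, in agreement with \cite{BH}.

The proofs use the adjoint process. This is a classical device \cite{EPQ}, used for mean-field equations in \cite{SWY} and \cite[Section 5]{AHO}. Here the adjoint process can change sign, and the task is to maximize its $L^1$ norm, which feeds back into its own dynamics. With jumps we use a Huber function whose threshold moves with time. Without jumps we use propagation of convexity, an idea found in Hajek \cite{Ha} and in \cite{EJS}; see Liu and Pag\`es \cite{LP} for McKean--Vlasov equations.

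For the remaining L\'evy measures we have, in general, only upper and lower bounds. The extremal drivers are linear with random coefficients. Example \ref{ex} shows that, for $\nu=0$ and $a=0<b$, a deterministic concave driver is also extremal at time zero.

\section{Mean-field bsde's and their adjoint processes}

\subsection{Setting}

Let $B$ be a one-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,\infty)\times\RR_0$, where $\RR_0=\RR\setminus\{0\}$. Its L\'evy measure $\nu$ may be zero. Let $(\cF_t)$ be the completed filtration that they generate. We use the following notation.
\begin{itemize}
\item $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $\sgn(0)=1$.
\item $H=\RR\times L^2(\nu)$, with Hilbert norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For an $H$-valued predictable process $U=(Z,K)$ we write $U\cdot dX=Z\,dB+\int_{\RR_0}K\,\tilde N(dt,d\zeta)$.
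\item $S^2$ is the space of adapted c\`adl\`ag processes whose supremum over the time interval considered is in $L^2$. A solution of \eqref{bsde} is a pair with $Y\in S^2$ and $\EE\int_0^T\|U\|^2dt<\infty$.
\item $\cB=\{\beta=(\beta^0,\eta)\in H:\ \|\beta\|\le b,\ \eta\ge-1\}$.
\end{itemize}
Fix $\rho\in\RR$, $a,b\ge0$ and $c>0$.

\begin{assumption}\label{ass}
The functions $f(\omega,t,y,u,\mu)\in\RR$ and $\varphi(\omega,t,y,u)\in\RR^d$ are predictable in $(\omega,t)$ and satisfy the following, for all values of their arguments.
\begin{enumerate}
\item[(a)] $\varphi(t,0,0)=0$, and $\EE\int_0^T|f(t,0,0,0)|^2dt<\infty$ for all $T$.
\item[(b)] $f$ is uniformly Lipschitz in $y$, and $y\mapsto f(t,y,u,\mu)+\rho y$ is nonincreasing.
\item[(c)] $f(t,y,u,\mu)-f(t,y,u',\mu)\le\max_{\beta\in\cB}\langle\beta,u-u'\rangle$.
\item[(d)] $|f(t,y,u,\mu)-f(t,y,u,\mu')|\le|\mu-\mu'|$ and $|\varphi(t,y,u)-\varphi(t,y',u')|\le a|y-y'|+c\|u-u'\|$.
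\end{enumerate}
We write $\cD_\rho$ for the class of these drivers $(f,\varphi)$, with $d$ arbitrary.
\end{assumption}

If $\nu=0$, (c) says that $f$ is $b$-Lipschitz in $z$. In general it also contains the one-sided jump condition of the classical comparison theorem \cite{R06,QS}. The constant $1$ in (d) is a normalization of $\varphi$.

For every $\xi\in L^2(\cF_T)$, equation \eqref{bsde} has a unique solution, and it depends continuously on $\xi$. This is the contraction argument of \cite[Theorem 3.3]{AHO}, which uses only the Lipschitz bounds on $f$ and $\varphi$.

\begin{definition}
For $0\le t<T$, let $C(t,T)$ be the smallest $C$ such that \eqref{maxp} holds for all drivers in $\cD_\rho$ and all $\xi,\xi'\in L^2(\cF_T)$.
\end{definition}

\subsection{Linear mean-field bsde's}

Consider predictable coefficients such that $\alpha_1$ is bounded and
\[
\alpha_1\le0,\qquad\beta_1\in\cB,\qquad|\alpha_2|\le a,\qquad\|\beta_2\|\le c,\qquad|\theta|\le1 .
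\]
Let $\gamma$ be predictable and square integrable. The linear equation
\begin{equation}\label{lin}
dY=-\big\{(\alpha_1-\rho)Y+\langle\beta_1,U\rangle+\theta\,\EE[\alpha_2Y+\langle\beta_2,U\rangle]+\gamma\big\}ds+U\cdot dX
\end{equation}
has a driver in $\cD_\rho$. Its adjoint equation is
\begin{equation}\label{adj}
d\lambda=\big(\alpha_1\lambda+\alpha_2\EE[\theta\lambda]\big)ds+\big(\lambda(s-)\beta_1+\beta_2\EE[\theta\lambda]\big)\cdot dX .
\end{equation}
The coefficients are bounded, so \eqref{adj} has a unique solution in $S^2$ on $[t,T]$ for each $\lambda(t)\in L^2(\cF_t)$.

Apply the product rule to $e^{-\rho s}\lambda Y$ and take expectations. The terms in $\alpha_1$ and $\beta_1$ cancel, and $\EE[\theta\lambda]\,\EE[\alpha_2Y+\langle\beta_2,U\rangle]$ occurs once with each sign. Hence
\begin{equation}\label{dual}
\EE[\lambda(t)Y(t)]=\EE\Big[e^{-\rho(T-t)}\lambda(T)Y(T)+\int_t^Te^{-\rho(s-t)}\lambda(s)\gamma(s)ds\Big].
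\end{equation}

\begin{definition}
A process $\lambda\in S^2$ on $[t,T]$ is \emph{admissible} if
\begin{equation}\label{adm}
d\lambda=(\alpha\lambda+A)ds+(\lambda(s-)\beta+\Psi)\cdot dX
\end{equation}
with predictable coefficients such that $\alpha\le0$ is bounded, $\beta\in\cB$, and
\[
|A(s)|\le a\,m(s),\qquad\|\Psi(s)\|\le c\,m(s),\qquad\text{where } m(s)=\EE|\lambda(s)| .
\]
\end{definition}

Positive multiples of admissible processes are admissible.

\begin{lemma}\label{lemlin}
\begin{enumerate}
\item[(i)] Let $(f,\varphi)\in\cD_\rho$. Let $(Y,U)$ solve \eqref{bsde}, and let $(Y',U')$ solve it with $f-\gamma$ and $\xi'$ in place of $f$ and $\xi$. Then $(\hat Y,\hat U)=(Y-Y',U-U')$ solves an equation of the form \eqref{lin}.
\item[(ii)] The admissible processes are exactly the solutions of the equations \eqref{adj}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We change the arguments of $f$ one at a time. By (b), the increment in $y$ is $(\alpha_1-\rho)\hat Y$, with $\alpha_1\le0$ bounded.

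The set $\cB$ is closed, bounded and convex. Let $\beta^*(u)$ be the maximizer of $\langle\cdot,u\rangle$ on $\cB$ of least norm. It is the limit, as $n\to\infty$, of the projection of $nu$ on $\cB$, so it is a Borel function of $u$. By (c), the increment in $u$ lies between $\langle\beta^*(-\hat U),\hat U\rangle$ and $\langle\beta^*(\hat U),\hat U\rangle$. It therefore equals $\langle\beta_1,\hat U\rangle$ for a predictable convex combination $\beta_1\in\cB$.

By (d), the increment in $\mu$ is $\theta\,\EE[a|\hat Y|+c\|\hat U\|]$ with $|\theta|\le1$. We take $\alpha_2=a\sgn\hat Y(s-)$ and $\beta_2=c\hat U/\|\hat U\|$, with the convention $0/0=0$.

(ii) Solutions of \eqref{adj} are admissible because $|\EE[\theta\lambda]|\le m$. Conversely, given \eqref{adm}, take
\[
\alpha_1=\alpha,\quad\beta_1=\beta,\quad\theta=\sgn\lambda(s-),\quad\alpha_2=A/m,\quad\beta_2=\Psi/m
\]
on $[t,T]$, and zero elsewhere. Then $\EE[\theta\lambda]=m$, so \eqref{adj} holds.
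\end{proof}

\begin{remark}
The mean-field term entered only through the bound $a\EE|\hat Y|+c\EE\|\hat U\|$. Our estimates thus also apply to drivers of the form used in \cite{BLP}, and to drivers that are Lipschitz in the law for the Wasserstein distance of order one. They do not cover drivers that are only Lipschitz for the distance of order two.
\end{remark}

\begin{proposition}\label{propC}
We have
\[
C(t,T)=\sup\big\{\EE|\lambda(T)|:\ \lambda\text{ admissible on }[t,T],\ \lambda(t)\ge0,\ \EE\lambda(t)=1\big\}.
\]
In particular, $C(t,T)$ does not depend on $\rho$.
\end{proposition}

\begin{proof}
The norm $\|\hat Y(t)\|_\infty$ is the supremum of $|\EE[\chi\hat Y(t)]|$ over nonnegative $\chi\in L^2(\cF_t)$ with $\EE\chi=1$. Lemma \ref{lemlin} and \eqref{dual}, with $\lambda(t)=\chi$ and $\gamma=0$, give the inequality ``$\le$''. For ``$\ge$'', take the linear driver attached to $\lambda$ by Lemma \ref{lemlin}(ii), with $\xi=\sgn\lambda(T)$ and $\xi'=0$.
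\end{proof}

At $t=0$ the only choice is $\lambda(0)=1$. At $t>0$ a part $g$ of the initial mass can be placed on an event of very small probability. That part contributes to $m$ without moving. This is why the constants at $t=0$ and at $t>0$ differ.

\begin{definition}
Let $g\in[0,1]$ and let $M$ be a continuous function. A process $\Lambda\in S^2$ on $[0,\tau]$ \emph{realizes} $(g,M)$ if it solves \eqref{adm} with $\alpha=0$ and $\beta\in\cB$, and
\[
\Lambda(0)=1-g,\qquad|A|\le aM,\qquad\|\Psi\|\le cM,\qquad g+\EE|\Lambda|=M .
\]
\end{definition}

\begin{lemma}\label{lemlow}
If some $\Lambda$ realizes $(g,M)$ on $[0,\tau]$, then $C(t,t+\tau)\ge M(\tau)$ for all $t>0$. If $g=0$, this also holds for $t=0$.
\end{lemma}

\begin{proof}
If $g=0$, then $\Lambda$ is admissible, which settles the case $t=0$.

For $t>0$, build $\Lambda$ from the increments of the noise after $t$. Choose $\Gamma\in\cF_t$ of probability $\varepsilon$, put $L=\max_{[0,\tau]}M$, and set
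\[
\lambda(t+s)=(g/\varepsilon+L)\mathbf 1_\Gamma+\Lambda(s)\mathbf 1_{\Gamma^c}.
\]
Then $\EE|\lambda(t+s)|=g+\varepsilon L+(1-\varepsilon)(M(s)-g)\ge M(s)$. So $\lambda$ is admissible, with coefficients that vanish on $\Gamma$. Also $\lambda(t)\ge0$ and $\EE\lambda(t)\le1+\varepsilon L$. Apply Proposition \ref{propC} to $\lambda/\EE\lambda(t)$ and let $\varepsilon\to0$.
\end{proof}

For the upper bounds we shift time so that $\lambda$ starts at $0$, possibly from a random value. We say that $\lambda$ is of \emph{type $0$} if $\lambda(0)=1$, and of \emph{type $1$} if $\EE|\lambda(0)|\le1$.

\section{The best constant with jumps}

For $g\in[0,1]$, define $F_g$ and $J_g$ by
\begin{equation}\label{defJ}
F_g(x)=ax+\min_{0<w\le x-g}\frac{(bw+cx)^2}{2w}\quad(x>g),\qquad\qquad\int_1^{J_g(\tau)}\frac{dx}{F_g(x)}=\tau .
\end{equation}
The minimum is attained at $w=\min\{x-g,\,cx/b\}$, where $cx/0=\infty$.

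In particular $F_0(x)=\kappa_Jx$, so $J_0(\tau)=e^{\kappa_J\tau}$. Also $F_1(x)=\kappa_Jx+O(1)$ as $x\to\infty$, so there is a constant $L$ with
\begin{equation}\label{growJ}
J_1(\tau)\le Le^{\kappa_J\tau}\qquad(\tau\ge0).
\end{equation}
Put $n^*=\max\{b,\frac12(b+c)\}^2$.

\begin{theorem}\label{thmJ}
For every L\'evy measure $\nu$,
\[
C(0,T)\le e^{\kappa_JT},\qquad C(t,T)\le J_1(T-t)\quad(0<t<T).
\]
The first bound is an equality if some Borel set has $\nu$-measure $n^*$. Both are equalities if $\nu$ is infinite and has no atoms.
\end{theorem}

Fix $g$ and write
\[
J=J_g,\qquad w=\min\{J-g,\,cJ/b\},\qquad s_1=\inf\{s\ge0:\ (b-c)J(s)>bg\}\in[0,\infty].
\]
Since $J$ increases, there are two phases:
\begin{align}
&w=J-g,\qquad(w^2)'=2aJw+(bw+cJ)^2&&\text{on }(0,s_1),\label{ph1}\\
&bw=cJ,\qquad J'=(a+2bc)J&&\text{on }[s_1,\infty).\label{ph2}
\end{align}
The second phase occurs only if $b>c$.

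\begin{lemma}\label{lemJ}
If $\lambda$ is admissible and of type $g\in\{0,1\}$, then $m\le J_g$.
\end{lemma}

\begin{proof}
\emph{First phase.} Let $\cE$ be the stochastic exponential of $\int(\alpha\,ds+\beta\cdot dX)$. It is a nonnegative supermartingale, because $\alpha\le0$ and $\eta\ge-1$. Put
\[
\lambda_1=(\lambda(0)-1+g)\cE,\qquad\lambda_2=\lambda-\lambda_1,\qquad v=\|\lambda_2\|_2 .
\]
Then $\EE|\lambda_1|\le g$ and $m\le g+v$. The process $\lambda_2$ starts from $1-g$ and solves \eqref{adm} with the same $\alpha,\beta,A,\Psi$. It\^o's formula gives
\[
v(s)^2\le(1-g)^2+\int_0^sQ(v(s'))ds',\qquad Q(v)=2a(g+v)v+(bv+c(g+v))^2 .
\]
The function $Q$ is increasing, and it is positive on $[1-g,\infty)$. By \eqref{ph1}, $w$ satisfies the corresponding equality. Bihari's inequality yields $v\le w$, and hence $m\le J$, up to time $s_1$.

\emph{Second phase.} Suppose $s_1<T$. For $s\ge s_1$ define
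\[
\Phi(s,x)=\frac{x^2+w(s)^2}{2w(s)}\quad\text{if }|x|\le w(s),\qquad\Phi(s,x)=|x|\quad\text{otherwise}.
\]
This function is convex and $1$-Lipschitz in $x$, and $|x|\le\Phi\le(x^2+w^2)/(2w)$.

We first check that
\begin{equation}\label{start}
\EE\Phi(s_1,\lambda(s_1))\le J(s_1).
\end{equation}
If $s_1>0$, the left side is at most $g+(v^2+w^2)/(2w)\le g+w=J$, all evaluated at $s_1$. If $s_1=0$, then $g=0$ and $w(0)=c/b<1$, so both sides equal $1$.

Let $\bar x$ be the projection of $x$ on $[-w,w]$, and let $r=|\bar x|/w$. Then $\Phi_x=\bar x/w$ and $\Phi_s=\frac12w'(1-r^2)$. The key inequality is that, for $\eta\ge-1$ and $\psi\in\RR$,
\begin{equation}\label{key}
\Phi(s,x+\eta x+\psi)-\Phi(s,x)-\Phi_x(s,x)(\eta x+\psi)\le\frac{(\eta\bar x+\psi)^2}{2w}.
\end{equation}
For $|x|\le w$ this holds because $\Phi_x$ is $1/w$-Lipschitz. For $x\ge w$, the left side is $\Phi(s,y)-y$ at $y=(1+\eta)x+\psi$. The function $y\mapsto\Phi(s,y)-y$ is nonincreasing and $1+\eta\ge0$. So the left side is largest at $x=w$, where the inequality is already known. The case $x\le-w$ is symmetric.

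Apply It\^o's formula to a mollification of $\Phi$ in $x$ and pass to the limit. For the Brownian part use $0\le\Phi_{xx}\le w^{-1}\mathbf 1_{\{|x|\le w\}}$, and for the jumps use \eqref{key}. Together these terms contribute at most $\|\bar x\beta+\Psi\|^2/(2w)$ at $x=\lambda$. Since $\alpha\lambda\Phi_x\le0$, the drift of $\Phi(s,\lambda(s))$ is at most
\begin{equation}\label{drift}
\tfrac12(a+2bc)w(1-r^2)+arm+\frac{(bwr+cm)^2}{2w}.
\end{equation}

Replace $m$ by $J$ in \eqref{drift} and use $cJ=bw$. The derivative of the result with respect to $r$ is
\[
a(J-wr)+bw\big(b(1+r)-2cr\big).
\]
This is nonnegative on $[0,1]$, because $w\le J$ and $c\le b$. The maximum is therefore at $r=1$, where it equals $aJ+2b^2w=J'$.

Put $D=(m-J)^+$. On $[s_1,T]$ the functions $m,J,w,1/w$ are bounded, so \eqref{drift} is at most $J'+LD$ for some constant $L$. With \eqref{start}, this gives
\[
m(s)\le\EE\Phi(s,\lambda(s))\le J(s)+L\int_{s_1}^sD(s')ds'.
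\]
By Gronwall's lemma, $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmJ}]
The upper bounds follow from Lemma \ref{lemJ} and Proposition \ref{propC}.

For the lower bounds let $g<1$, so that $w>0$. Put
\[
n(s)=\Big(\frac{bw(s)+cJ(s)}{2w(s)}\Big)^2 .
\]
Then $n\ge b^2$, with equality in the second phase. Suppose that there is a jointly measurable family of sets $\Delta_s\subset\RR_0$ with $\nu(\Delta_s)=n(s)$. Let $\Pi(s)$ count the points $(s',\zeta)$ of $N$ with $s'\le s$ and $\zeta\in\Delta_{s'}$.

Define a positive process $R$ as follows. It starts from $1-g$. Between the jumps of $\Pi$ it solves
\[
R'=aJ+\sqrt n\,(bR+cJ).
\]
At each jump it is reset to $w(s)$.

In the first phase $R=w=J-g$, by \eqref{ph1}. In the second phase,
\[
(\EE R)'=aJ+b(b\,\EE R+cJ)+b^2(w-\EE R)=(a+2bc)J=J'.
\]
So $g+\EE R=J$ at all times. Moreover
\[
R(s-)-\frac{bR(s-)+cJ}{\sqrt n}=-w ,
\]
because $R=w$ in the first phase and $\sqrt n=b$ in the second.

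It follows that $\Lambda=(-1)^\Pi R$ satisfies
\[
d\Lambda=\sgn\Lambda(s-)\Big(aJ\,ds-\frac{b|\Lambda(s-)|+cJ}{\sqrt n}\,(d\Pi-n\,ds)\Big).
\]
Let $\iota=(0,\mathbf 1_{\Delta_s}/\sqrt n)$, a unit vector of $H$. The last equation is \eqref{adm} with $\alpha=0$ and
\[
\beta=-b\iota,\qquad A=aJ\sgn\Lambda(s-),\qquad\Psi=-cJ\sgn\Lambda(s-)\,\iota .
\]
Here $\beta\in\cB$ because $n\ge b^2$. Thus $\Lambda$ realizes $(g,J_g)$.

If $g=0$, then $n\equiv n^*$, so a single set of measure $n^*$ suffices. Lemma \ref{lemlow} gives the first equality.

If $\nu$ is infinite and has no atoms, then $\varepsilon\mapsto\nu(|\zeta|>\varepsilon)$ is continuous and takes every positive value. We can then take $\Delta_s=\{|\zeta|>\varepsilon(s)\}$, for every $g<1$. By monotone convergence in \eqref{defJ}, $J_g\uparrow J_1$ as $g\uparrow1$. Lemma \ref{lemlow} gives the second equality.
\end{proof}

\section{The best constant without jumps}

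\subsection{A reflected equation}

Let $W$ be a Brownian motion, $M\ge0$ a continuous function and $r\ge0$. Consider
\begin{equation}\label{refl}
dR=aM\,ds+(bR+cM)dW+d\ell,\qquad R(0)=r,\qquad R\ge0,
\end{equation}
where $\ell$ is continuous and nondecreasing and grows only when $R=0$. Put
\[
\cI_r[M](s)=\EE R(s).
\]
Let $\cH$ be the set of strictly positive functions that are locally H\"older continuous of order $\frac12$.

Put $\cE(s)=\exp(bW(s)-\frac12b^2s)$ and $V(s)=\int_0^s\cE^{-1}M\big((a-bc)ds'+c\,dW\big)$. Skorokhod's lemma, applied to $R/\cE$, gives
\begin{equation}\label{skor}
R(s)=\cE(s)\Big(V(s)+\max\big\{r,\,-\min_{s'\le s}V(s')\big\}\Big).
\end{equation}
Thus $R(s)$ is pathwise convex and nondecreasing in $r$. From \eqref{refl} and \eqref{skor},
\begin{equation}\label{basic}
r\le\cI_r[M],\qquad\cI_0[M]\le\cI_r[M]\le r+\cI_0[M],\qquad\cI_0[\vartheta M]=\vartheta\,\cI_0[M]\quad(\vartheta>0).
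\end{equation}
The usual estimate for increments of a reflected process shows that $\cI_r[M]$ is locally $\frac12$-H\"older.

Let $\tilde R$ correspond to $\tilde M$ and the same $r$. Then $(R-\tilde R)(d\ell-d\tilde\ell)\le0$. It\^o's formula for $(R-\tilde R)^2$ and Gronwall's lemma give
\begin{equation}\label{lip}
\big|\cI_r[M](s)-\cI_r[\tilde M](s)\big|^2\le L\int_0^se^{L(s-s')}|M(s')-\tilde M(s')|^2ds',
\end{equation}
where $L$ depends only on $a,b,c$. Consequently, for $g\in\{0,1\}$, the equation
\begin{equation}\label{defG}
G_g=g+\cI_{1-g}[G_g]
\end{equation}
has a unique continuous nonnegative solution, and the Picard iterates converge to it locally uniformly from any starting point in $\cH$. We have $G_g\ge1$ and $G_g\in\cH$.

\begin{lemma}\label{lemcx}
Let $M\in\cH$, and let $\lambda\in S^2$ satisfy $d\lambda=(\alpha\lambda+A)ds+\Sigma\,dB+d\ell$. Assume that
\[
\alpha\le0,\qquad|A|\le aM,\qquad|\Sigma|\le b|\lambda|+cM,
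\]
and that $\ell$ is continuous and nondecreasing and grows only when $\lambda=0$. Then
\[
\EE|\lambda(T)|\le\EE\big[\cI_{|\lambda(0)|}[M](T)\big].
\]
In particular, $\cI_r[\tilde M]\le\cI_r[M]$ whenever $0\le\tilde M\le M$ and $M\in\cH$.
\end{lemma}

\begin{proof}
Let $\phi$ be a smooth, even, convex function such that $|x|\le\phi(x)\le|x|+\varepsilon$ and $\phi''$ has compact support. Consider the following problem on $[0,T]\times[0,\infty)$:
\begin{equation}\label{pde}
v_s+aMv_x+\tfrac12(bx+cM)^2v_{xx}=0,\qquad v_x(s,0)=0,\qquad v(T,\cdot)=\phi .
\end{equation}
In the variable $y=\int_0^x(1+bx')^{-1}dx'$, the function $v-\phi$ must solve a uniformly parabolic equation on a half-line. Its coefficients and right side are bounded and H\"older continuous, and its terminal and Neumann data are zero. By \cite[Chapter IV, Theorem 5.3]{LSU}, such a problem has a solution which, together with its time derivative and two space derivatives, is bounded and continuous up to the boundary. So \eqref{pde} has a $C^{1,2}$ solution with bounded $v_x$.

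By It\^o's formula, $v(s,x)=\EE\phi(R(T))$, where $R$ solves \eqref{refl} starting from $x$ at time $s$. By \eqref{skor}, $v(s,\cdot)$ is convex and nondecreasing. Since $v_x(s,0)=0$, the even extension of $v$ is $C^{1,2}$ and convex on $\RR$, and $xv_x\ge0$.

In It\^o's formula for $v(s,\lambda(s))$ the term in $d\ell$ vanishes. The drift is at most
\[
v_s+aM|v_x|+\tfrac12(b|\lambda|+cM)^2v_{xx}=0 .
\]
Hence
\[
\EE|\lambda(T)|\le\EE v(0,\lambda(0))\le\EE\big[\cI_{|\lambda(0)|}[M](T)\big]+\varepsilon .
\]
Let $\varepsilon\to0$. For the last assertion, take for $\lambda$ the solution of \eqref{refl} with $\tilde M$ in place of $M$.
\end{proof}

\subsection{The growth rate}

For $\kappa>0$ put
\[
\varpi_\kappa(x)=\frac1{(bx+c)^2}\exp\Big(\int_0^x\frac{2(a-\kappa y)}{(by+c)^2}dy\Big),\qquad P(\kappa)=\int_0^\infty\varpi_\kappa(x)dx .
\]
The normalized speed density $\varpi_\kappa/P(\kappa)$ is the invariant density of the reflected diffusion
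\begin{equation}\label{stat}
d\bar R=(a-\kappa\bar R)ds+(b\bar R+c)dW+d\ell .
\end{equation}
Integrating the derivative of the exponential factor gives $\int_0^\infty2(\kappa x-a)\varpi_\kappa\,dx=1$. So the invariant law has mean
\[
\frac1\kappa\Big(a+\frac1{2P(\kappa)}\Big).
\]

This mean is continuous in $\kappa$. It is strictly decreasing, because $\varpi_{\kappa'}/\varpi_\kappa$ is strictly decreasing in $x$ when $\kappa'>\kappa$. It tends to $0$ as $\kappa\to\infty$, since the laws then decrease stochastically to the point mass at $0$. It tends to $\infty$ as $\kappa\to0$: if $b>0$ then $P(\kappa)$ stays bounded, and if $b=0$ then the mass leaves every compact set.

Hence there is exactly one $\kappa=\kappa_B>0$ for which the mean is $1$. It is the solution of
\begin{equation}\label{kB}
2(\kappa-a)\int_0^\infty\frac1{(bx+c)^2}\exp\Big(\int_0^x\frac{2(a-\kappa y)}{(by+c)^2}dy\Big)dx=1 .
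\end{equation}

\begin{theorem}\label{thmB}
If $\nu=0$, then
\[
C(0,T)=G_0(T),\qquad C(t,T)=G_1(T-t)\quad(0<t<T).
\]
For every other $\nu$ these values are lower bounds. Moreover, there is $L=L(a,b,c)$ such that
\begin{equation}\label{growB}
L^{-1}e^{\kappa_B\tau}\le G_0(\tau)\le G_1(\tau)\le Le^{\kappa_B\tau}\qquad(\tau\ge0).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\nu=0$, and let $\lambda$ be admissible and of type $g$ on $[0,T]$. If $m\le M\in\cH$, then Lemma \ref{lemcx} and \eqref{basic} give $m\le g+\cI_{1-g}[M]$. Start from a large constant $M$ and iterate. In the limit,
\begin{equation}\label{mG}
m\le G_g .
\end{equation}
Now apply Proposition \ref{propC}.

\emph{Lower bounds.} Consider
\begin{equation}\label{ext}
d\Lambda=aG_g\sgn(\Lambda)\,ds+(b|\Lambda|+cG_g)dB,\qquad\Lambda(0)=1-g .
\end{equation}
The drift is bounded on bounded time intervals. The diffusion coefficient is continuous, Lipschitz in space, and at least $c$. So \eqref{ext} has a strong solution, by Zvonkin's theorem \cite{Zv} and localization.

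By Tanaka's formula, $|\Lambda|$ solves \eqref{refl} with $M=G_g$ and $W=\int\sgn(\Lambda)dB$. Thus $g+\EE|\Lambda|=G_g$. So $\Lambda$ realizes $(g,G_g)$, with $\beta=(b\sgn\Lambda,0)$ and $\Psi=(cG_g,0)$. This holds for any $\nu$, and Lemma \ref{lemlow} applies.

For $g=0$ the process $\Lambda$ is admissible and is also of type $1$. So \eqref{mG} gives $G_0\le G_1$.

\emph{Growth.} Write $\kappa=\kappa_B$ and $e_\kappa(s)=e^{\kappa s}$. If $\bar R$ is the stationary solution of \eqref{stat}, then $e_\kappa\bar R$ solves \eqref{refl} with $M=e_\kappa$ and a random initial value of mean $1$. Its mean is $e_\kappa$. Integrating \eqref{basic} against the law of the initial value gives
\begin{equation}\label{sand}
e_\kappa-1\le\cI_0[e_\kappa]\le e_\kappa .
\end{equation}
Below, the constants $L_1,L_2$ do not depend on the integer $j\ge0$.

Let $\vartheta_j=\max_{[0,j]}G_1/e_\kappa$ and $D=(G_1-\vartheta_je_\kappa)^+$. The function $D$ vanishes on $[0,j]$. For $s\in[j,j+1]$, the monotonicity of $\cI_0$, \eqref{lip} and \eqref{sand} give
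\[
G_1(s)\le1+\cI_0[\vartheta_je_\kappa+D](s)\le1+\vartheta_je_\kappa(s)+L_1\Big(\int_j^sD^2\Big)^{1/2}.
\]
By Gronwall's lemma, $D\le L_2$ on $[j,j+1]$. Hence $\vartheta_{j+1}\le\vartheta_j+L_2e^{-\kappa j}$, and $(\vartheta_j)$ is bounded.

Now let $\vartheta_j=\min_{[0,j]}G_0/e_\kappa>0$ and $D=(\vartheta_je_\kappa-G_0)^+$. Since $\cI_0[G_0]\le\cI_1[G_0]=G_0$, we have on $[j,j+1]$
\[
\vartheta_j(e_\kappa(s)-1)\le\cI_0[G_0+D](s)\le G_0(s)+L_1\Big(\int_j^sD^2\Big)^{1/2}.
\]
So $D\le L_2\vartheta_j$ there, and $\vartheta_{j+1}\ge\vartheta_j(1-L_2e^{-\kappa j})$. Each $\vartheta_j$ is positive and $\sum_je^{-\kappa j}<\infty$, so $\inf_j\vartheta_j>0$.
\end{proof}

\section{A comparison theorem with an optimal error term}

In this section $a=0$, and the driver has the form
\begin{equation}\label{cash}
f(t,y,u,\mu)=-\rho y+f_0(t,u,\mu),\qquad\varphi=\varphi(t,u).
\end{equation}
This class contains the counterexample of \cite[Example 3.1]{BLP}.

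\begin{theorem}[Comparison theorem]\label{thmC}
Let $(f,\varphi)\in\cD_\rho$ have the form \eqref{cash}. Let $Y$ and $Y'$ be the solutions with data $(f,\xi)$ and $(f-\gamma,\xi')$, where $\xi\ge\xi'$ and $\gamma\ge0$. Then, for $0\le t<T$,
\[
Y(t)-Y'(t)\ge-\frac{C(t,T)-1}2\,e^{-\rho(T-t)}\|\xi-\xi'\|_\infty-\int_t^T\frac{C(t,s)-1}2\,e^{-\rho(s-t)}\|\gamma(s)\|_\infty ds\quad\text{a.s.}
\]
If $\nu=0$, or if $\nu$ is infinite and has no atoms, then the factor $\frac12(C(t,T)-1)$ cannot be lowered, even when $\gamma=0$.
\end{theorem}

\begin{proof}
In Lemma \ref{lemlin}(i) we now have $\alpha_1=\alpha_2=0$, so the adjoint process is a martingale. Let $\lambda(t)\ge0$ with $\EE\lambda(t)=1$. By Proposition \ref{propC},
\[
\EE[\lambda(s)^-]=\tfrac12(\EE|\lambda(s)|-1)\le\tfrac12(C(t,s)-1).
\]
Insert this in \eqref{dual}. Since $\lambda(t)$ is arbitrary, the inequality follows.

In the two stated cases, the supremum in Proposition \ref{propC} is approached by the processes of Lemma \ref{lemlow}. These have $\alpha=A=0$, so their linear drivers have the form \eqref{cash}. Normalize $\EE\lambda(t)=1$, and take $\xi=\mathbf 1_{\{\lambda(T)<0\}}$ and $\xi'=0$. Then $Y'=0$, and \eqref{dual} gives
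\[
\EE[\lambda(t)Y(t)]=-\tfrac12e^{-\rho(T-t)}(\EE|\lambda(T)|-1).
\]
As $\lambda(t)\ge0$, the essential infimum of $Y(t)$ is at most this number.
\end{proof}

If $b$ is fixed and $c\to0$, then $J_1\to1$ by \eqref{defJ}. The error terms then disappear, and we recover the classical comparison theorem for these drivers.

\begin{example}\label{ex}
Let $\nu=0$, $a=\rho=0$ and $b>0$. Consider the deterministic concave driver
\[
-\big|bZ(t)+c\,\EE[Z(t)]\big| .
\]
For $c=0$ this is the ambiguity model of Chen and Epstein \cite{CE}. We show that it attains the constants of Theorems \ref{thmB} and \ref{thmC} at time $0$.

Let $\Lambda$ solve \eqref{ext} with $g=0$, and put $\theta=\sgn\Lambda$. Let $(\hat Y,\hat Z)$ solve the linear equation with driver $\theta V$, where $V=b\hat Z+c\,\EE[\hat Z]$, and with a bounded terminal value $\hat\xi$. The adjoint process is $\Lambda$, so $\hat Y(0)=\EE[\Lambda(T)\hat\xi]$. Define
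\[
V'=-\theta|V|,\qquad Z'=\frac1b\Big(V'-\frac c{b+c}\EE[V']\Big),\qquad Y'(t)=\int_0^t|V'|ds+\int_0^tZ'dB .
\]
Then $bZ'+c\,\EE[Z']=V'$. So $(Y',Z')$ solves the concave equation with terminal value $\xi'=Y'(T)\in L^2$.

Both $\theta V'$ and $\theta(V'+V)$ are nonpositive, so $-|V'+V|+|V'|=\theta V$. Hence $(Y'+\hat Y,Z'+\hat Z)$ solves the same concave equation with terminal value $\xi'+\hat\xi$. The choice $\hat\xi=\sgn\Lambda(T)$ gives $\hat Y(0)=G_0(T)$. The choice $\hat\xi=\mathbf 1_{\{\Lambda(T)<0\}}$ gives $\hat Y(0)=-\frac12(G_0(T)-1)$.
\end{example}

\section{Mean-field recursive utility on an infinite horizon}

We return to general $a\ge0$ and let $p\in\{2,\infty\}$. An \emph{$L^p$-utility} for the driver $(f,\varphi)$ is a pair $(Y,U)$ on $[0,\infty)$ that solves \eqref{bsde} on each $[0,T]$ with $\xi=Y(T)$, and satisfies $\sup_t\|Y(t)\|_p<\infty$. A consumption plan enters through the dependence of $f$ on $(\omega,t)$, for instance as an additive felicity $\gamma(t)$.

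Put $\kappa=\kappa_B$ if $\nu=0$, and $\kappa=\kappa_J$ otherwise. Let
\[
\rho_\infty=\kappa,\qquad\rho_2=\max\{\kappa,b^2/2\}.
\]

\begin{theorem}\label{thmI}
\begin{enumerate}
\item[(i)] If $\rho>\rho_p$, then every driver in $\cD_\rho$ with $\sup_t\|f(t,0,0,0)\|_p<\infty$ has exactly one $L^p$-utility.
\item[(ii)] Suppose that $\nu=0$, or that some Borel set has $\nu$-measure $n^*$. If $\rho\le\rho_p$, then both uniqueness and existence fail. More precisely, there is a linear driver $(f,\varphi)\in\cD_\rho$ with $f(t,0,0,0)=0$ that has a nonzero $L^p$-utility. There is also a predictable $\gamma$ with $\|\gamma(t)\|_p\le1$ such that $(f+\gamma,\varphi)$ has no $L^p$-utility.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q$ be the exponent conjugate to $p$. Let $\sigma\ge\kappa$, and if $p=2$ assume also that $\sigma>b^2/2$. We claim that there is a constant $L$ such that all admissible processes satisfy
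\begin{equation}\label{Lq}
\|\lambda(s)\|_q\le Le^{\sigma(s-t)}\|\lambda(t)\|_q\qquad(s\ge t).
\end{equation}
For $q=1$ this follows from Lemma \ref{lemJ} and \eqref{growJ}, or from \eqref{mG} and \eqref{growB}. For $q=2$, put $v=\|\lambda\|_2$ and choose $\varepsilon>0$ with $b^2+\varepsilon<2\sigma$. Then
\[
(v^2)'\le2am^2+(bv+cm)^2\le(b^2+\varepsilon)v^2+L_\varepsilon m^2 .
\]
The case $q=1$ gives $m(s)\le Le^{\sigma(s-t)}v(t)$, and \eqref{Lq} follows by integration.

Combining \eqref{Lq} with \eqref{dual}, we obtain in the setting of Lemma \ref{lemlin}(i)
\begin{equation}\label{Lp}
\|\hat Y(t)\|_p\le Le^{-(\rho-\sigma)(T-t)}\|\hat Y(T)\|_p+L\int_t^Te^{-(\rho-\sigma)(s-t)}\|\gamma(s)\|_p\,ds .
\end{equation}

(i) Choose $\sigma\in(\rho_p,\rho)$. Uniqueness follows from \eqref{Lp} with $\gamma=0$ and $T\to\infty$.

For existence, let $(Y^j,U^j)$ solve \eqref{bsde} on $[0,j]$ with terminal value $0$. Compare it with $(0,0)$, which is the solution for the driver $f-f(\cdot,0,0,0)$. By \eqref{Lp}, $\|Y^j(t)\|_p$ is bounded uniformly in $j$ and $t$. A second application of \eqref{Lp} gives
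\[
\|Y^j(T)-Y^k(T)\|_p\le L'e^{-(\rho-\sigma)(j-T)}\qquad(T\le j\le k).
\]
So $Y^j(T)$ converges for every $T$. By continuous dependence on the terminal value, $(Y^j,U^j)$ converges on every bounded interval. The limit is an $L^p$-utility.

(ii) The class $\cD_\rho$ grows as $\rho$ decreases, so we may take $\rho=\rho_p$. We first find a process $\lambda$, admissible on every $[0,T]$, with $\lambda(0)=1$ and
\begin{equation}\label{two}
L^{-1}e^{\rho s}\le\|\lambda(s)\|_q\le Le^{\rho s}\qquad(s\ge0).
\end{equation}
There are two cases.
\begin{itemize}
\item If $p=\infty$, or if $p=2$ and $\kappa>b^2/2$, take the process $\Lambda$ with $g=0$ from the proof of Theorem \ref{thmJ} or Theorem \ref{thmB}. The lower bound holds already for $\|\Lambda(s)\|_1$. The upper bound is \eqref{Lq} with $\sigma=\rho$.
\item If $p=2$ and $\kappa\le b^2/2$, take $\lambda(s)=\exp(bB(s)-\frac12b^2s)$.
\end{itemize}
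Let $(f,\varphi)$ be the linear driver attached to $\lambda$ by Lemma \ref{lemlin}(ii). Put $\gamma(s)=\sgn\lambda(s-)$ if $p=\infty$, and $\gamma(s)=\lambda(s-)/\|\lambda(s)\|_2$ if $p=2$.

If $Y$ were an $L^p$-utility for $(f+\gamma,\varphi)$, then \eqref{dual} would give
\[
Y(0)=e^{-\rho T}\EE[\lambda(T)Y(T)]+\int_0^Te^{-\rho s}\|\lambda(s)\|_q\,ds
\]
for all $T$. By \eqref{two}, the first term is bounded and the second tends to infinity. So there is no such utility.

Finally, let $Y^j$ solve the equation with driver $(f,\varphi)$ on $[0,j]$, with terminal value $\gamma(j)$. By \eqref{dual} and \eqref{two}, $Y^j(0)\ge L^{-1}$. The norms $\|Y^j(t)\|_p$ are bounded uniformly in $j$ and $t$. In the first case this is \eqref{Lp} with $\sigma=\rho$. In the second case it follows from the Cauchy--Schwarz inequality and
\[
Y^j(t)=e^{-\rho(j-t)}\EE\big[\gamma(j)\lambda(j)/\lambda(t)\,\big|\,\cF_t\big].
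\]

Along a subsequence, $Y^j(k)$ converges weakly in $L^2$ to some $\xi_k$, for every integer $k$. The solution map on $[0,k]$ is linear and bounded, hence weakly continuous. So the solutions with terminal values $\xi_k$ agree on their common intervals, and they inherit the $L^p$ bound. Together they form an $L^p$-utility with $Y(0)\ge L^{-1}$.
\end{proof}

\section{Appendix}

\subsection{The case $a=b=0$}

Here $\varpi_\kappa(x)=c^{-2}e^{-\kappa x^2/c^2}$, and \eqref{kB} reads $\sqrt{\pi\kappa}=c$. So
\[
\kappa_B=c^2/\pi,\qquad\kappa_J=c^2/2 .
\]
The process \eqref{ext} is Gaussian, with mean $1-g$ and variance $v(\tau)=c^2\int_0^\tau G_g^2$. For $g=1$ this gives $G_1=1+\sqrt{2v/\pi}$. Integrating this relation and \eqref{defJ}, we find
\[
\ln G_1+\frac1{G_1}-1=\frac{c^2\tau}\pi,\qquad\ln J_1+\frac1{J_1}-1=\frac{c^2\tau}2 .
\]
Thus at a positive time $t$ the error in Theorem \ref{thmC} is of order $c\sqrt{T-t}$ for small $T-t$, with or without jumps.

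At time $0$ the two cases differ much more. Without jumps, $\frac12(G_0(T)-1)=\EE[\Lambda(T)^-]$ and $v(T)\sim c^2T$. The optimal error is therefore
\[
\exp\Big(-\frac{1+o(1)}{2c^2T}\Big)\qquad(T\to0).
\]
If $\nu$ is infinite and has no atoms, the optimal error is $\frac12(e^{c^2T/2}-1)\sim c^2T/4$.

\subsection{The case $a=0<b$}

Substitute $v=c/(bx+c)$ in \eqref{kB}. Then $\kappa_B=\frac12b^2k$, where $k$ is the positive solution of
\[
k\int_0^1\big(ve^{1-v}\big)^kdv=\sum_{j=1}^\infty\frac{k^j}{(k+1)(k+2)\cdots(k+j)}=\frac cb .
\]
The series comes from expanding $e^{k(1-v)}$. It is asymptotic to $k$ as $k\to0$, so $\kappa_B\sim bc/2$ as $c/b\to0$. For $b=c$ one finds $k\approx1.56$.

\end{document}
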